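# A Wigner-Eckart Theorem for Steerable Kernels of Non-Compact Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

The linear layers of group equivariant convolutional networks are built from steerable kernels. For compact groups, Lang and Weiler expressed these kernels through reduced matrix elements, Clebsch-Gordan coefficients and harmonic basis functions, and asked for an extension to non-compact groups by direct integrals. This work gives such an extension. We treat unimodular locally compact groups, homogeneous spaces with an invariant measure and possibly non-compact stabilizers, and infinite-dimensional unitary feature types that satisfy a decay condition. We construct an explicit unitary map from square-integrable reduced matrix elements onto a Hilbert space of steerable kernels, and show that every bounded steerable kernel is a strong limit of kernels in this space. For simple Lie groups, the decay condition holds for *every* pair of tempered irreducible representations on every such homogeneous space with a spectral gap. For the Lorentz group we determine all ingredients on the mass shell, the light cone and de Sitter space. On the mass shell, we show that the required decay rate is optimal up to the endpoint.

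## 1 Introduction

Selection rules are among the most useful consequences of symmetry in physics. For a rotationally symmetric system, the Wigner-Eckart theorem reduces all matrix elements of a tensor operator to a few numbers. Relativistic and conformal systems are harder to treat, because their symmetry groups are not compact and their states transform in infinite-dimensional representations.

Equivariant deep learning faces the same divide. An equivariant convolution requires a $G$-*steerable kernel* (Cohen et al., 2019). For compact $G$, Lang & Weiler (2021) proved a Wigner-Eckart theorem that parameterizes all such kernels on any homogeneous space. They left the non-compact case open and suggested replacing the Peter-Weyl theorem by a direct integral decomposition. Later kernel constructions for non-compact groups treat particular groups and finite-dimensional feature types; see Section 5.

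Here we carry out the extension. Our contributions are as follows:

- Theorem 4.1 is a *Wigner-Eckart theorem for unimodular locally compact groups*. It allows non-compact stabilizers, needs no type I hypothesis, and holds for each fixed pair of feature types satisfying a decay condition. For compact groups the condition is empty.
- Theorem 4.3 verifies the condition for *all tempered irreducible representations of simple Lie groups* on spaces with a spectral gap, and gives a pointwise formula. Corollary 4.4 covers every non-trivial linear action of such a group on $\mathbb R^d$.
- Proposition 4.5 settles the much easier case of finite-dimensional irreducible features for every group, over both $\mathbb R$ and $\mathbb C$.
- We work out the Lorentz group and locate the decay rate at which the theorem stops being true.

**Outline.** Section 2 recalls the compact theorem and explains what breaks without compactness. Section 3 introduces the objects used in Section 4 to state our results. Sections 5 and 6 discuss earlier work and examples. Complete proofs are in the appendix.

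## 2 Symmetry-Constrained Kernels and the Loss of Compactness

**The Kernel Constraint.** Let $X=G/H$ be a homogeneous space, and let $\rho_l,\rho_J$ be unitary representations of $G$ on $V_l,V_J$. A *bounded steerable kernel* assigns to each $x\in X$ a bounded operator $K(x):V_l\to V_J$ such that
$$K(gx)=\rho_J(g)\,K(x)\,\rho_l(g)^{-1}.\tag{1}$$
Evaluation at $x_0=eH$ identifies these kernels with the bounded $H$-intertwiners $V_l\to V_J$. A Wigner-Eckart theorem describes them through the representation theory of $G$, with coefficients that serve all homogeneous spaces at once.

**Theorem 2.1** (Lang & Weiler, 2021, complex case). *Let $G$ be compact and $\rho_l,\rho_J$ irreducible. The steerable kernels are exactly those with matrix elements*
$$\langle JM|K(x)|ln\rangle=\sum_{j\in\widehat G}\sum_{i=1}^{m_j}\sum_{s=1}^{[J(jl)]}\sum_m c_{jis}\,\langle s,JM|jm;ln\rangle\,\langle i,jm|x\rangle ,$$
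*and the numbers $c_{jis}$ are unique.*

Here $m_j$ is the multiplicity of $V_j$ in $L^2(X)$ and $[J(jl)]$ is that of $V_J$ in $V_j\otimes V_l$. The last two factors are Clebsch-Gordan coefficients and conjugated harmonic basis functions. Over $\mathbb R$, the $c_{jis}$ become endomorphisms of $V_J$.

**Three Obstacles.** The following problems already occur for the principal series of the Lorentz group.

1. The space $L^2(X)$ may have no irreducible subrepresentation.
2. There may be no nonzero bounded intertwiner $V_j\otimes V_l\to V_J$. A direct integral decomposition defines Clebsch-Gordan coefficients only for *almost every* $J$, whereas a layer has one fixed output type.
3. If $H$ is non-compact, no nonzero steerable kernel has Hilbert-Schmidt values. Such a value would be an $H$-fixed vector of $\rho_J\otimes\overline{\rho_l}$, whose matrix coefficients vanish at infinity. So decomposing the Hilbert space $V_J\otimes\overline{V_l}$ and taking $H$-fixed vectors yields nothing.

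Direct integrals resolve only the first problem. The next section supplies what is needed for the other two.

## 3 Building Blocks of Non-Compact Steerable Kernels

From now on $G$ is second countable, locally compact and unimodular. The subgroup $H$ is closed, and $X=G/H$ has an invariant measure $dx$; equivalently, $H$ is unimodular. Haar measures are normalized by $\int_G=\int_X\int_H$. We write $\lambda$ for the representation on $L^2(X)$. Hilbert spaces are complex and separable, and scalar products are antilinear in the first argument. The representations $\rho_l,\rho_J$ need not be irreducible.

**Square-Integrability Relative to $X$.** For a measurable function $\varphi$ on $G$, put
$$\|\varphi\|_X:=\sup\Big\{\int_G|\varphi(g)|\,\langle f,\lambda(g)f'\rangle\,dg\ :\ f,f'\ge0,\ \|f\|_2=\|f'\|_2=1\Big\}\le\|\varphi\|_1 .$$
We call a continuous $\varphi$ *$X$-integrable* if $\inf_Q\|\varphi\mathbf 1_{G\setminus Q}\|_X=0$, where $Q$ runs over the compact sets.

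**Definition 3.1** (Relative Square-Integrability, Test Vectors). A unitary representation $\rho$ is *square-integrable relative to $X$* if it has a countable total set of vectors $S$ such that $|\langle u,\rho(\cdot)u'\rangle|^2$ is $X$-integrable for all $u,u'\in S$. We fix such an $S$. The *test vectors* form the dense invariant subspace
$$D:=\operatorname{span}\{\rho(\alpha)u:\ u\in S,\ \alpha\in C_c(G)\},\qquad \rho(\alpha):=\int_G\alpha(g)\rho(g)\,dg .$$
For Lie groups we take $\alpha\in C_c^\infty(G)$.

The condition holds on every $X$ for all unitary representations of compact groups, for all discrete series, and for the regular representation $L^2(G)$ used in group convolutions. Theorem 4.3 gives many more cases. In the rest of this section, $\rho_l$ and $\rho_J$ satisfy it, with test vectors $D_l$ and $D_J$.

**The Hilbert Space of Steerable Kernels.** A *Parseval frame* of $V_l$ is a sequence $(e_n)$ such that
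$$\sum_n\int_H|\langle\rho_l(h)e_n,v\rangle|^2\,dh=\|v\|^2\qquad\text{for all }v\in V_l .$$

**Definition 3.2** (Kernel Space). For a bounded steerable kernel put $\|K\|^2:=\sum_n\|K(x_0)e_n\|^2$. The Hilbert space $\mathcal K$ is the completion of the space of kernels with $\|K\|<\infty$.

Appendix A shows that Parseval frames exist and that the norm does not depend on the frame. It also shows that the matrix elements $\langle w|K(x)|v\rangle$, for $v\in D_l$ and $w\in D_J$, extend continuously to $\mathcal K$ and determine $K$. Elements of $\mathcal K$ are therefore solutions of (1) whose values are sesquilinear forms on test vectors. If $H$ is compact of volume one, every orthonormal basis is a Parseval frame, and $\mathcal K$ consists of the kernels with Hilbert-Schmidt values.

**The Plancherel Decomposition.** Fix a decomposition into irreducible representations $\rho_j$,
$$L^2(X)\cong\int_\Omega^\oplus V_j^{\oplus m_j}\,d\nu(j),\qquad f\mapsto(f_{ji})_{j\in\Omega,\ i\le m_j},\tag{2}$$
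over a standard $\sigma$-finite measure space, with $m_j\le\infty$. One always exists, and for type I groups one can take $\Omega\subseteq\widehat G$ (Dixmier, 1977, §§8.5–8.6). Since $L^1(G)$ is separable, we may discard a null set and assume that every $\rho_j$ is *weakly contained* in $\lambda$. This means $\|\rho_j(\varphi)\|\le\|\lambda(\varphi)\|$ for all $\varphi\in L^1(G)$.

**Clebsch-Gordan Coefficients.** On the algebraic tensor product $V_j\otimes D_l\otimes\overline{D_J}$ consider the form
$$(a\otimes v\otimes\bar w,\ a'\otimes v'\otimes\bar w')_j:=\int_G\langle a,\rho_j(g)a'\rangle\,\langle v,\rho_l(g)v'\rangle\,\overline{\langle w,\rho_J(g)w'\rangle}\,dg .\tag{3}$$
The integral is a limit over growing compact sets. By Lemma B.2 it converges, and the form is positive semidefinite.

**Definition 3.3** (Clebsch-Gordan Coefficients). Let $\mathcal C_j$ be the Hilbert space obtained from (3) by dividing out null vectors and completing. Put $[J(jl)]:=\dim\mathcal C_j$. Choose orthonormal bases $(\varepsilon_{js})_s$ of $\mathcal C_j$, measurably in $j$. The *Clebsch-Gordan coefficients* are
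$$\langle s,w|a;v\rangle:=(\varepsilon_{js},\ a\otimes v\otimes\bar w)_j .$$

They are invariant under the simultaneous action of $G$ on $a$, $v$ and $w$. Note that $X$ does not appear in (3).

## 4 A Wigner-Eckart Theorem for Locally Compact Groups

Let $\mathcal R$ be the Hilbert space of measurable families $c=(c_{jis})$ of complex numbers, indexed by $j\in\Omega$, $i\le m_j$ and $s\le[J(jl)]$, with
$$\|c\|^2=\int_\Omega\sum_{i,s}|c_{jis}|^2\,d\nu(j)<\infty .$$
These families are the *reduced matrix elements*.

**Theorem 4.1** (Wigner-Eckart Theorem for Locally Compact Groups). *Let $\rho_l$ and $\rho_J$ be square-integrable relative to $X$.*

1. *For $K\in\mathcal K$, $v\in D_l$ and $w\in D_J$, the function $x\mapsto\langle w|K(x)|v\rangle$ is continuous and lies in $L^2(X)$.*
2. *There is a unitary isomorphism $\operatorname{GKer}:\mathcal R\to\mathcal K$. The kernel $K=\operatorname{GKer}(c)$ is determined by*
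$$\int_Xf(x)\,\langle w|K(x)|v\rangle\,dx=\int_\Omega\sum_{i=1}^{m_j}\sum_{s=1}^{[J(jl)]}c_{jis}\,\langle s,w|f_{ji};v\rangle\,d\nu(j)\tag{4}$$
*for all $f\in L^2(X)$, $v\in D_l$ and $w\in D_J$. The right side converges absolutely.*
3. *For every bounded steerable kernel $K$ there are bounded kernels $K_n\in\mathcal K$, with operator norms at most that of $K$, such that $K_n(x)v\to K(x)v$ for all $v\in V_l$, locally uniformly in $x$.*

*Outline of the proof.* Write $(\cdot)_H$ for the completion of a space of test vectors under the form $\int_H\langle u,h\cdot u'\rangle\,dh$, and define $(\cdot)_G$ likewise. The dual space of $\mathcal K$ is transformed as follows:
$$\begin{aligned}
\mathcal K'&\cong\big(D_l\otimes\overline{D_J}\big)_H&&\text{(Lemma A.4)}\\
&\cong\big(L^2(X)\otimes D_l\otimes\overline{D_J}\big)_G&&\text{(Linearization, Lemma B.1)}\\
&\cong\int_\Omega^\oplus\bigoplus_{i\le m_j}\big(V_j\otimes D_l\otimes\overline{D_J}\big)_G\,d\nu(j)&&\text{(Lemma B.2 and Eq. (2))}\\
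&\cong\mathcal R&&\text{(Definition 3.3).}
\end{aligned}$$
The first step replaces the Hilbert-Schmidt trace by a trace relative to $H$. The third step uses the decay condition to place the form in the $C^*$-algebra generated by $\lambda$, where it can be evaluated at each individual $j$. Appendices A and B contain the full proof. ∎

For compact $G$ and irreducible $\rho_l,\rho_J$, the space $\mathcal C_j$ consists of the invariants in $V_j\otimes V_l\otimes\overline{V_J}$. Our coefficients are then the usual ones divided by $\sqrt{\dim V_J}$, and inserting harmonic basis functions in (4) gives Theorem 2.1. In general the limit in part 3 is needed: if $X$ has infinite volume, the constant kernel $K(x)=\operatorname{id}$ is not in $\mathcal K$.

Parts 2 and 3 immediately give the following.

**Corollary 4.2** (Selection Rule). *Under the assumptions of Theorem 4.1, a nonzero bounded steerable kernel exists if and only if $[J(jl)]>0$ for a set of $j$ of positive $\nu$-measure.*

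A representation is *tempered* if it is weakly contained in $L^2(G)$. We say that $X$ has a *spectral gap* if $\lambda$ has no almost invariant vectors. For a simple Lie group, fix a maximal compact subgroup $G_c$. In each irreducible representation choose an orthonormal basis adapted to a decomposition into irreducible $G_c$-representations. We label these bases by $jm$, $ln$ and $JM$.

**Theorem 4.3** (Simple Lie Groups). *Let $G$ be a connected non-compact simple Lie group with finite center. Let $X$ be a homogeneous space with an invariant measure and a spectral gap. Let $\rho_l,\rho_J$ be tempered and irreducible.*

1. *Theorem 4.1 applies, and all $G_c$-finite vectors are test vectors.*
2. *There are smooth harmonic basis functions $Y_{ji}^m$ on $X$, independent of $l$ and $J$, with the following property. Put $\langle i,jm|x\rangle:=\overline{Y^m_{ji}(x)}$. Then $K=\operatorname{GKer}(c)$ satisfies, at every $x\in X$,*
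$$\langle JM|K(x)|ln\rangle=\int_\Omega\sum_i\sum_m\sum_s c_{jis}\,\langle s,JM|jm;ln\rangle\,\langle i,jm|x\rangle\,d\nu(j).\tag{5}$$
3. *For every $j\in\Omega$, the coefficients decompose $V_j\otimes V_l$ with respect to the Plancherel measure $\mu$ of $G$:*
$$\int_{\widehat G}\sum_{s,M}\overline{\langle s,JM|jm;ln\rangle}\,\langle s,JM|jm';ln'\rangle\,d\mu(J)=\delta_{mm'}\delta_{nn'} .$$

*The spectral gap is automatic in each of these cases: $X$ is an orbit, other than a point, in a finite-dimensional representation; $0<\dim X<\dim G$; or $G$ has property (T) and $X$ has infinite volume.*

The solutions on individual orbits can be assembled. Let $\mathcal K(\mathbb R^d)$ be the direct integral of the kernel spaces of the orbits with respect to Lebesgue measure; see Appendix C.3.

**Corollary 4.4** (Euclidean Space). *Let $G,\rho_l,\rho_J$ be as in Theorem 4.3, and let $G$ act linearly and non-trivially on $\mathbb R^d$. Then part 2 of Theorem 4.1 holds for $\mathcal K(\mathbb R^d)$, with $L^2(\mathbb R^d)$ in place of $L^2(X)$.*

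Finite-dimensional feature types, such as Lorentz tensors, are usually not unitary. They need no analysis, but they require non-unitary harmonics. We use Chevalley's theorem: in characteristic zero, the tensor product of two finite-dimensional semisimple representations of any group is semisimple (Chevalley, 1955).

**Proposition 4.5** (Finite-Dimensional Features). *Let any group $G$ act transitively on a set $X$, and let $V_l,V_J$ be finite-dimensional irreducible representations over $\mathbb R$ or $\mathbb C$. For each isomorphism class of finite-dimensional irreducible $V_j$, let $(y_{ji})_i$ be a basis of the equivariant maps $X\to V_j$ over the division algebra $\operatorname{End}_G(V_j)$. Let $p_{js}:V_j\otimes V_l\to V_J$ be the projections onto the copies of $V_J$ in a decomposition into irreducibles. Then the steerable kernels are exactly the finite sums*
$$K(x)v=\sum_{j,i,s}c_{jis}\,p_{js}\big(y_{ji}(x)\otimes v\big),\qquad c_{jis}\in\operatorname{End}_G(V_J),$$
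*and the $c_{jis}$ are unique.*

*Proof.* For a finite-dimensional representation $W$, consider the map $(t_{ji})\mapsto\sum t_{ji}\circ y_{ji}$ from $\bigoplus_{j,i}\operatorname{Hom}_G(V_j,W)$ to the equivariant maps $X\to W$. It is bijective for irreducible $W$, by Schur's lemma and the choice of the $y_{ji}$. By additivity it is bijective for semisimple $W$, and hence for $W=V_J\otimes V_l^*$. For this $W$,
$$\operatorname{Hom}_G(V_j,W)\cong\operatorname{Hom}_G(V_j\otimes V_l,V_J)=\bigoplus_s\operatorname{End}_G(V_J)\,p_{js}.\qquad∎$$

## 5 Related Work

Cohen et al. (2019) derived the steerability constraint on homogeneous spaces and its reduction to stabilizers. Lang & Weiler (2021) solved it for compact groups, and we follow their idea of linearizing a kernel over $L^2(X)$. Cesa et al. (2022) removed transitivity for compact groups. For non-compact groups, Bogatskiy et al. (2020) use finite-dimensional Clebsch-Gordan decompositions of the Lorentz group, and Zhdanov et al. (2024) parameterize $\mathrm O(p,q)$-steerable kernels implicitly. Garbarz (2026) computes bases for Lorentz tensors by solving the stabilizer constraint.

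Wigner-Eckart theorems for non-compact groups are known for a single tensor operator. Klimyk (1971) treats operators of irreducible unitary type, and Sellaroli (2015) treats those of finite-dimensional type. These results concern one $j$ at a time. Theorem 4.1 identifies the superpositions over $j$ that make up a kernel space and proves their completeness.

The closest work in spirit is that of Reznikov (2008). For $G=\mathrm{PGL}_2(\mathbb R)$ and $H$ compact or unipotent, he derives automorphic spectral identities by decomposing a functional invariant under the diagonal $H$ in two ways: along $H\times H$, and along the diagonal $G$. Our theorem is a local Plancherel theorem for the same configuration of subgroups, for general $G$ and $H$ and without multiplicity one assumptions.

The tools we combine have their own history. The trace in Appendix A and the operators $L_u$ come from the theory of bounded vectors and relative tensor products (Connes, 1980; Takesaki, 2003, Ch. IX). Appendix B is an instance of induction in the sense of Rieffel (1974), which has been used similarly for the theta correspondence (Goffeng et al., 2024). For $\mathrm{GL}_2$, the form (3) is the local integral of Ichino (2008). The relation between such integrals and Plancherel formulas, which underlies part 3 of Theorem 4.3, is developed by Sakellaridis & Venkatesh (2017, §6).

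## 6 Example Applications

To apply the theorem one needs 1) the feature types, 2) the decomposition of $L^2(X)$, and 3) the Clebsch-Gordan coefficients. We determine these for the Lorentz group $G=\mathrm{SO}_0(1,3)\cong\mathrm{PSL}_2(\mathbb C)$. Proofs are in Appendix D.

**Feature Types.** For $k\in\mathbb Z$ and $t\in\mathbb R$, the principal series $\rho_{k,t}$ acts by translation on functions on $\mathbb C^2\setminus\{0\}$ with
$$v(z\xi)=(z/|z|)^{2k}\,|z|^{2it-2}\,v(\xi),\qquad z\in\mathbb C^\times .$$
The norm is that of $L^2(S^3)$. These are the tempered irreducible representations of $G$.

**Clebsch-Gordan Coefficients.** For any three principal series, $[J(jl)]=1$. Fix pairwise independent $\xi_1,\xi_2,\xi_3\in\mathbb C^2$. There is a constant $\kappa>0$ such that, for continuous $a$,
$$\langle 1,w|a;v\rangle=\sqrt\kappa\int_Ga(g\xi_1)\,v(g\xi_2)\,\overline{w(g\xi_3)}\,dg .\tag{6}$$
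This recovers the classical trilinear form of Naimark (1959).

**Bringing Everything Together.** The decompositions of $L^2(X)$ below are classical (Gelfand et al., 1966; Strichartz, 1973). For every pair of principal series, Theorem 4.3 gives the last column.

| Orbit $X\subset\mathbb R^{1,3}$ | Stabilizer | Harmonics | Parameter space $\mathcal R$ |
|---|---|---|---|
| mass shell | $\mathrm{SO}(3)$ | $\rho_{0,t}$, $t>0$, once | $L^2(\mathbb R_+)$ |
| forward light cone | $\mathrm{SE}(2)$ | $\rho_{0,t}$, $t>0$, twice | $L^2(\mathbb R_+)^2$ |
| de Sitter space | $\mathrm{SO}_0(1,2)$ | $\rho_{0,t}$, $t>0$, twice; $\rho_{k,0}$, $k\ge1$, once | $L^2(\mathbb R_+)^2\oplus\ell^2(\mathbb N)$ |

**The Decay Threshold.** Let $\rho^\sigma$, $0<\sigma<1$, be the complementary series. Its spherical function is $\varphi_\sigma(r)=\sinh(\sigma r)/(\sigma\sinh r)$, where $r$ is the rapidity.

**Proposition 6.1.** *For $\sigma<\frac12$, the representation $\rho^\sigma$ is square-integrable relative to all three orbits. For $\sigma>\frac12$ and $\rho_l=\rho_J=\rho^\sigma$, part 1 of Theorem 4.1 fails on the mass shell for every choice of dense subspaces $D_l,D_J$.*

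## 7 Conclusions and Future Work

The description of steerable kernels by reduced matrix elements, Clebsch-Gordan coefficients and harmonics survives the loss of compactness, for the group as well as for the stabilizer. The finitely many parameters of the compact case become square-integrable functions on the spectrum of $L^2(X)$.

For infinite-dimensional features, we have not treated non-unimodular groups, homogeneous spaces without an invariant measure, or representations that violate the decay condition. Proposition 6.1 shows that the last case cannot in general be handled within $L^2(X)$.

# Appendix

Appendix A constructs the kernel space, and Appendix B proves Theorem 4.1. Appendices C and D treat simple Lie groups and the Lorentz group. Throughout, we write
$$E:=D_l\otimes\overline{D_J},\qquad \Pi:=\rho_l\otimes\overline{\rho_J},\qquad \psi_{B,B'}(g):=\langle B,\Pi(g)B'\rangle\quad(B,B'\in E).$$

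## A The Hilbert Space of Steerable Kernels

### A.1 Estimates for Test Vectors

The quantity $\|\cdot\|_X$ is monotone in $|\varphi|$, is invariant under left and right translations, and satisfies Minkowski's integral inequality. It is finite on $X$-integrable functions, and $\|\lambda(\varphi)\|\le\|\varphi\|_X$ for $\varphi\in L^1(G)$.

For $f,f'\in C_c(X)$ and continuous $F$ with $\|F\|_X<\infty$, we have the unfolding identity
$$\int_X\int_X\overline{f(yH)}\,f'(zH)\int_HF(yhz^{-1})\,dh\ d(zH)\,d(yH)=\int_GF(g)\,\langle f,\lambda(g)f'\rangle\,dg .\tag{7}$$
To see this, replace $h$ by $h^{-1}$, combine the two inner integrals into one over $z\in G$, and substitute $g=yz^{-1}$. The same computation with absolute values justifies Fubini's theorem.

**Lemma A.1.** *Let $\rho$ be $\rho_l$ or $\rho_J$, with total set $S$ and test vectors $D$.*

1. *For $v,v'\in D$, the function $|\langle v,\rho(\cdot)v'\rangle|^2$ is $X$-integrable. Every $\psi_{B,B'}$ is $X$-integrable.*
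2. *For $v,v'\in D$, the function $\langle v,\rho(\cdot)v'\rangle$ restricts to an element of $L^2(H)$. If $v=v'=\rho(\alpha)u$ with $u\in S$ and $\alpha$ supported in a compact set $Q$, its $L^2(H)$-norm is at most $C_{Q,u}\|\alpha\|_\infty^2$.*
3. *For $B=\rho_l(\alpha)u\otimes\overline{\rho_J(\beta)u'}$, with $u,u'$ in the respective total sets, $\|\psi_{B,B}\|_X\le C_{u,u'}\|\alpha\|_1^2\|\beta\|_1^2$.*

*Proof.* Let $u,u'\in S$ and $F=|\langle u,\rho(\cdot)u'\rangle|^2$. By Cauchy-Schwarz,
$$|\langle\rho(\alpha)u,\rho(g)\rho(\beta)u'\rangle|^2\le\|\alpha\|_1\|\beta\|_1\iint|\alpha(y)\beta(z)|\,F(y^{-1}gz)\,dy\,dz .\tag{8}$$
Restrict the left side to the complement of $(\operatorname{supp}\alpha)\,Q\,(\operatorname{supp}\beta)^{-1}$. Its $\|\cdot\|_X$-norm is then at most $\|\alpha\|_1^2\|\beta\|_1^2\,\|F\mathbf 1_{G\setminus Q}\|_X$. Together with $2|ab|\le|a|^2+|b|^2$, this proves part 1. Taking $Q=\emptyset$ and using $\|\varphi\varphi'\|_X^2\le\|\varphi^2\|_X\|\varphi'^2\|_X$ proves part 3.

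For part 2, put $f_\alpha(yH)=\int_H|\alpha((yh)^{-1})|\,dh$, a function in $C_c(X)$. Integrate (8) over $g\in H$, invert $y$ and $z$, and apply (7). The result is at most $\|\alpha\|_1\|\beta\|_1\|F\|_X\|f_\alpha\|_2\|f_\beta\|_2$. This gives both assertions. ∎

### A.2 A Trace on the Intertwiners of the Stabilizer

Let $\pi$ be the representation of $H$ on $W=V_l\oplus V_J\oplus L^2(H)$, acting by left translation on the last summand. Let $\mathcal M=\pi(H)'$, and let $p_l,p_J,p_0\in\mathcal M$ be the projections onto the summands. Bounded steerable kernels correspond to $p_J\mathcal Mp_l$. By the commutation theorem for the regular representation, the right translations $r(h)$ span a $\sigma$-weakly dense subspace of $p_0\mathcal Mp_0$.

For $u\in W$, define
$$(C_uv)(h):=\langle\pi(h)u,v\rangle$$
on the domain of all $v$ for which this function lies in $L^2(H)\subseteq W$. The operator $C_u$ is closed and commutes with $\pi(H)$. Call $u$ *bounded* if $C_u\in\mathcal M$. For $A\in\mathcal M$ we have
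$$\|C_uv\|=\|C_vu\|,\qquad C_{Au}=C_uA^*,\qquad C_{\pi(h)u}=r(h)\,C_u .\tag{9}$$
The first identity uses the unimodularity of $H$.

**Lemma A.2.** *The space $W$ has a Parseval frame $(e_n)$. The formula $\tau(A)=\sum_n\langle e_n,Ae_n\rangle$ defines a faithful normal semifinite trace on $\mathcal M$, independent of the frame.*

*Proof.* Let $u$ lie in the dense subspace $D_l\oplus D_J\oplus C_c(H)$. By Lemma A.1, the domain of $C_u$ contains this subspace. Let $P_n\in\mathcal M$ be the spectral projection of $C_u^*C_u$ for $[0,n]$. Then $C_{P_nu}=C_uP_n$ is bounded and $P_nu\to u$. So bounded vectors are dense.

Choose a total sequence of bounded vectors $b_k$, scaled so that $\sum_k\|C_{b_k}\|^2\le1$. The positive contraction $Z=\sum_kC_{b_k}^*C_{b_k}\in\mathcal M$ is injective. Let $Z_m$ be its spectral projection for $(\frac1{m+1},\frac1m]$. Enumerate the vectors $Z^{-1/2}Z_mb_k$ as $(e_n)$. By (9), $\sum_nC_{e_n}^*C_{e_n}=\sum_mZ_m=1$, which is the Parseval property.

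For two Parseval frames $(e_n)$, $(e'_m)$ and $A\in\mathcal M$, equation (9) gives
$$\sum_n\|Ae_n\|^2=\sum_{n,m}\|C_{e'_m}Ae_n\|^2=\sum_{n,m}\|C_{e_n}A^*e'_m\|^2=\sum_m\|A^*e'_m\|^2 .$$
Hence $\tau$ is a trace and does not depend on the frame. It is normal, being a sum of vector functionals. It is faithful because the vectors $\pi(h)e_n$ are total. Finally, for bounded $u$,
$$\tau(C_u^*C_u)=\sum_n\|C_{e_n}u\|^2=\|u\|^2.\tag{10}$$
So the identity $\sum_nC_{e_n}^*C_{e_n}$ is a sum of elements of finite trace, and $\tau$ is semifinite. ∎

A Parseval frame of $W$ projects to one of each summand, and frames of the summands combine to one of $W$. The norm in Definition 3.2 is therefore well defined, and its square is $\tau(T^*T)$ for $T=K(x_0)$.

We use the following standard facts about $L^p=L^p(\mathcal M,\tau)$ (Nelson, 1974; Takesaki, 2003, §IX.2):

- These spaces embed continuously in the $*$-algebra of $\tau$-measurable operators, whose topology is Hausdorff.
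- Hölder's inequality and the cyclicity of $\tau$ hold.
- $L^1$ is the predual of $\mathcal M$, and $\mathcal M\cap L^2$ is dense in $L^2$.

Consequently
$$\mathcal K=p_JL^2p_l,\qquad\mathcal K':=p_lL^2p_J$$
are dual to each other under $(T,z)\mapsto\tau(Tz)$.

### A.3 Matrix Elements

By (10), the linear map $u\mapsto L_u:=C_u^*$ extends from bounded vectors to an isometry $W\to L^2$. By (9) and continuity,
$$L_u=L_up_0,\qquad L_{Au}=AL_u\quad(A\in\mathcal M),\qquad L_{\pi(h)u}=L_u\,r(h^{-1}).\tag{11}$$

**Lemma A.3.** *If $u,v$ both lie in $D_l$, or both in $D_J$, then $L_u^*L_v=L_{C_uv}$. In particular $\|L_u\|_4^2=\|C_uu\|<\infty$.*

*Proof.* With $P_n$ as above, $L_u^*P_n=L_{P_nu}^*=C_uP_n\in\mathcal M$. By (11),
$$L_u^*L_{P_nv}=(C_uP_n)L_v=L_{C_uP_nv}.$$
The left side tends to $L_u^*L_v$ in $L^1$. Since $v$ is in the domain of $C_u$, the right side tends to $L_{C_uv}$ in $L^2$. The two limits agree as measurable operators. ∎

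We can thus define a linear map $k:E\to\mathcal K'$ by $k(v\otimes\bar w):=L_vL_w^*$.

**Lemma A.4.** *The map $k$ has the following properties.*

1. *$\tau(T\,k(v\otimes\bar w))=\langle w,Tv\rangle$ for $T\in p_J\mathcal Mp_l$.*
2. *$k(\Pi(h)B)=k(B)$ for $h\in H$, and $g\mapsto k(\Pi(g)B)$ is continuous on $G$.*
3. *$\langle k(B),k(B')\rangle=\int_H\psi_{B,B'}(h)\,dh$.*
4. *$k(E)$ is dense in $\mathcal K'$.*

*Proof.* For part 1, $\tau(TL_vL_w^*)=\tau(L_w^*L_{Tv})=\langle w,Tv\rangle$.

The invariance in part 2 follows from (11). For continuity, note that $\rho(g)\rho(\alpha)u=\rho(\alpha(g^{-1}\cdot))u$ and that $\alpha$ is uniformly continuous. By Lemmas A.1(2) and A.3, the map $g\mapsto L_{\rho(g)v}$ is continuous into $L^4$ for each test vector $v$. Now apply Hölder's inequality.

For part 3, Lemma A.3 gives
$$\tau(L_wL_v^*L_{v'}L_{w'}^*)=\tau\big((L_w^*L_{w'})^*L_v^*L_{v'}\big)=\langle C_ww',C_vv'\rangle .$$
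After the substitution $h\mapsto h^{-1}$, this is the stated integral.

For part 4, let $T\in\mathcal K$ annihilate $k(E)$. Fix test vectors $v,w$ and put $z=L_w^*TL_v\in p_0L^1p_0$. By (11),
$$\tau(z\,r(h^{-1}))=\tau\big(T\,k(\pi(h)v\otimes\bar w)\big)=0\qquad\text{for all }h\in H .$$
The commutation theorem gives $z=0$.

Let $q_v\in\mathcal M$ be the range projection of $L_v$. Then $z=0$ implies $q_wTq_v=0$. Since $L_{q_vv}=L_v$, we have $q_vv=v$. As $D_l$ is dense, the $q_v$ have supremum $p_l$. Likewise the $q_w$ have supremum $p_J$. Hence $T=0$. ∎

For $K\in\mathcal K$, represented by $T\in p_JL^2p_l$, define
$$K_B(gH):=\tau\big(T\,k(\Pi(g)^{-1}B)\big),\qquad\langle w|K(x)|v\rangle:=K_{v\otimes\bar w}(x).$$
By Lemma A.4, these functions are well defined and continuous. They determine $K$, and for bounded kernels they are the usual matrix elements. They satisfy $K_{\Pi(g)B}=\lambda(g)K_B$, which is the constraint (1).

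## B Proof of the Wigner-Eckart Theorem

### B.1 Linearization

Let $\psi$ be $X$-integrable and let $\rho$ be weakly contained in $\lambda$. For compact sets $Q\subseteq Q'$,
$$\|\rho(\psi\mathbf 1_{Q'\setminus Q})\|\le\|\psi\mathbf 1_{G\setminus Q}\|_X .$$
So $\rho(\psi):=\lim_Q\rho(\psi\mathbf 1_Q)$ exists in operator norm, uniformly in $\rho$. In particular, $\lambda(\psi)$ lies in the $C^*$-algebra $\mathcal A$ obtained as the norm closure of $\lambda(L^1(G))$. Passing to the limit in (2) gives
$$\langle f,\lambda(\psi)f'\rangle=\int_\Omega\sum_i\langle f_{ji},\rho_j(\psi)f'_{ji}\rangle\,d\nu(j).\tag{12}$$

**Lemma B.1.** *There is a linear map $\Phi:L^2(X)\otimes E\to\mathcal K'$ with dense range such that*
$$\langle\Phi(f\otimes B),\Phi(f'\otimes B')\rangle=\langle f,\lambda(\psi_{B,B'})f'\rangle .\tag{13}$$
*If $K\in\mathcal K$ is represented by $T$, then $K_B\in L^2(X)$ and $\tau(T\,\Phi(f\otimes B))=\int_XfK_B\,dx$.*

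*Proof.* For $f\in C_c(X)$ put
$$\Phi(f\otimes B):=\int_Xf(gH)\,k(\Pi(g)^{-1}B)\,d(gH).$$
The integrand is continuous and compactly supported. By Lemma A.4(3),
$$\big\langle k(\Pi(y)^{-1}B),\,k(\Pi(z)^{-1}B')\big\rangle=\int_H\psi_{B,B'}(yhz^{-1})\,dh .$$
Thus (7) gives (13). It follows that $\Phi(\cdot\otimes B)$ extends to $L^2(X)$ with operator norm
$$|B|:=\|\lambda(\psi_{B,B})\|^{1/2}.$$

The identity $\tau(T\Phi(f\otimes B))=\int fK_B$ is immediate for $f\in C_c(X)$. It implies $\|K_B\|_2\le\|K\|\,|B|$, and it then extends to all $f\in L^2(X)$.

If $T$ annihilates the range of $\Phi$, all the continuous functions $K_B$ vanish, so $T=0$. Hence the range is dense. ∎

### B.2 Existence of the Clebsch-Gordan Coefficients

**Lemma B.2.** *For every $j\in\Omega$, the form (3) converges and is positive semidefinite. The class $[a\otimes B]\in\mathcal C_j$ is unchanged when $G$ acts on $a\otimes B$, and has norm at most $\|a\|\,|B|$. The spaces $\mathcal C_j$ form a measurable field of separable Hilbert spaces.*

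*Proof.* The form equals $\langle a,\rho_j(\psi_{B,B'})a'\rangle$, so it converges.

By (13), the matrix $[\lambda(\psi_{B_p,B_q})]_{p,q\le n}$ is a positive element of $M_n(\mathcal A)$ for any $B_1,\dots,B_n\in E$. By weak containment, $\rho_j$ defines a $*$-representation of $\mathcal A$ that sends $\lambda(\psi)$ to $\rho_j(\psi)$. Hence $[\rho_j(\psi_{B_p,B_q})]$ is positive as well. This proves positivity and the norm bound. Invariance follows by translating the integration variable in (3).

By Lemma A.1(3) and the separability of $L^1(G)$, there is a sequence $(B_p)$ that is dense in $E$ for the seminorm $|\cdot|$. Let $a_n(j)$ be bounded measurable vector fields that are total in each $V_j$. The classes $[a_n(j)\otimes B_p]$ are total in each $\mathcal C_j$, and their scalar products are measurable in $j$. They therefore define a measurable field. In it, $j\mapsto[a(j)\otimes B]$ is measurable for every measurable $a$ and every $B$. The Gram-Schmidt process gives measurable bases $\varepsilon_{js}$. ∎

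### B.3 Proof of Theorem 4.1

Part 1 follows from Appendix A.3 and Lemma B.1.

For part 2, equations (12) and (13) show that
$$U:\ \Phi(f\otimes B)\longmapsto\big([f_{ji}\otimes B]\big)_{j,i}$$
extends to an isometry from $\mathcal K'$ into $\int_\Omega^\oplus\mathcal C_j^{\oplus m_j}\,d\nu(j)$.

We show that $U$ is onto. Suppose that $\eta=(\eta_{ji})$ is orthogonal to its range, and fix $i,n,p$. Let $\Omega'\subseteq\{j:m_j\ge i\}$ have finite measure. Take the $f$ whose only nonzero components are $f_{ji}=a_n(j)$ for $j\in\Omega'$. Then
$$\int_{\Omega'}\big(\eta_{ji},[a_n(j)\otimes B_p]\big)_j\,d\nu(j)=0 .$$
Since $\Omega'$ is arbitrary, the integrand vanishes almost everywhere. There are only countably many triples $(i,n,p)$, so $\eta=0$.

For $T\in\mathcal K$ set $c_{jis}:=((UT^*)_{ji},\varepsilon_{js})_j$. The map $T\mapsto c$ is a linear unitary map $\mathcal K\to\mathcal R$, and we let $\operatorname{GKer}$ be its inverse. For $B=v\otimes\bar w$,
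$$\int_XfK_B\,dx=\langle T^*,\Phi(f\otimes B)\rangle=\int_\Omega\sum_{i,s}c_{jis}\,\big(\varepsilon_{js},[f_{ji}\otimes B]\big)_j\,d\nu(j).$$
This is (4). Absolute convergence follows from Cauchy-Schwarz.

For part 3, let $(e_n)$ be a Parseval frame of $V_l$ and put $A_n=\sum_{m\le n}C_{e_m}^*C_{e_m}$. These positive contractions have finite trace and increase strongly to $p_l$. If $T=K(x_0)$, then $TA_n$ defines a bounded kernel $K_n\in\mathcal K$ of no larger operator norm. The convergence $A_n\to p_l$ is uniform on the compact set $\{\rho_l(g)^{-1}v:g\in Q\}$, for each compact $Q\subseteq G$. This proves the claim. ∎

## C Simple Lie Groups

### C.1 Results from the Literature

Let $G$ be as in Theorem 4.3, and let $\Xi$ be Harish-Chandra's spherical function. We use the following facts.

**(F1)** If $\rho$ is tempered and $a,a'$ are $G_c$-finite unit vectors, then $|\langle a,\rho(g)a'\rangle|\le\sqrt{dd'}\,\Xi(g)$. Here $d,d'$ are the dimensions of the spans of their $G_c$-orbits (Cowling et al., 1988).

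**(F2)** The function $\Xi$ decays exponentially in the distance on $G/G_c$, and lies in $L^{2+\epsilon}(G)$ for every $\epsilon>0$. Every Harish-Chandra Schwartz function $\theta$ satisfies $\theta(e)=\int\operatorname{tr}\overline{\rho_J}(\theta)\,d\mu(J)$, and $\mu$ is concentrated on tempered representations (Wallach, 1988, 1992).

**(F3)** If a unitary representation of $G$ has no almost invariant vectors, then one of its tensor powers is tempered (Cowling, 1979; Einsiedler et al., 2009, §6).

**(F4)** If a finite-dimensional real representation $W$ has no nonzero invariant vector, then $\mathbb P(W)$ has no $G$-invariant probability measure (Furstenberg, 1976).

**(F5)** Smooth vectors $F$ of $L^2(X)$ are smooth functions, and their components $F_{ji}$ are smooth vectors almost everywhere. There are continuous intertwiners $Y_{ji}:V_j^\infty\to C^\infty(X)$ such that
$$F(x)=\int_\Omega\sum_iY_{ji}(F_{ji})(x)\,d\nu(j)$$
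for all such $F$ and all $x$ (Poulsen, 1972; Penney, 1975).

### C.2 Proof of Theorem 4.3

*Part 1.* By (F3), some $\lambda^{\otimes N}$ is tempered. Apply (F1) to $f^{\otimes N}$ and $f'^{\otimes N}$. This gives $|\langle f,\lambda(g)f'\rangle|\le\Xi(g)^{1/N}$ for $G_c$-invariant unit vectors $f,f'$. If $F\ge0$ is bi-invariant under $G_c$, we may average $f$ and $f'$ over $G_c$ in the definition of $\|F\|_X$. Hence
$$\|F\|_X\le\int_GF\,\Xi^{1/N}\,dg.\tag{14}$$
By (F2), $\Xi^2$ is therefore $X$-integrable. By (F1), the chosen orthonormal bases of $V_l$ and $V_J$ can serve as the total sets in Definition 3.1.

The test vectors are dense and stable under the projections onto the $G_c$-isotypic components. These components are finite-dimensional, so they consist of test vectors.

*Part 2.* Let $B=\rho_l(\alpha)u\otimes\overline{\rho_J(\beta)u'}$. By Lemmas A.1(3) and B.1, the map $(\alpha,\beta)\mapsto K_B\in L^2(X)$ is real-bilinear and bounded for the $L^1$-norms. Translating both $\alpha$ and $\beta$ by $g$ turns $K_B$ into $\lambda(g)K_B$. Since $\alpha,\beta\in C_c^\infty(G)$, it follows that $K_B$ is a smooth vector. By linearity this holds for all $B\in E$.

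Now take $B=v\otimes\bar w$ and $F=\overline{K_B}$. By Lemma B.2, the formula
$$\langle b_{ji},a\rangle=\sum_sc_{jis}\langle s,w|a;v\rangle\qquad(a\in V_j)$$
defines a square-integrable field $(b_{ji})$. Equation (4) says that $F_{ji}=b_{ji}$ almost everywhere.

Let $(e_j^m)$ be the chosen basis of $V_j$, and put $Y_{ji}^m:=Y_{ji}(e_j^m)$. The Casimir operator of $G$ acts on $V_j^\infty$ by a scalar. The topology of $V_j^\infty$ is therefore defined by powers of the Casimir operator of $G_c$, which is diagonal in this basis. So $F_{ji}=\sum_m\langle e_j^m,F_{ji}\rangle e_j^m$ converges in $V_j^\infty$. Inserting this expansion in (F5) and conjugating gives (5).

*Part 3.* The representation $\rho_j^{\otimes N}$ is weakly contained in $\lambda^{\otimes N}$, and hence tempered. So the $G_c$-finite coefficients of $\rho_j$ are $O(\Xi^{1/N})$. For $G_c$-finite vectors put
$$\theta(g)=\langle a,\rho_j(g)a'\rangle\,\langle v,\rho_l(g)v'\rangle .$$
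The Lie algebra preserves $G_c$-finite vectors, so $\theta$ and all its left and right derivatives are $O(\Xi^{1+1/N})$. Thus $\theta$ is a Schwartz function. By (3), for every tempered irreducible $\rho_J$,
$$\operatorname{tr}\overline{\rho_J}(\theta)=\sum_{M,s}\overline{\langle s,JM|a;v\rangle}\,\langle s,JM|a';v'\rangle .$$
The inversion formula in (F2) gives the claim.

*The spectral gap.* Suppose that there is an equivariant measurable map $X\to\mathbb P(W)$ with $W$ as in (F4). If $f_n$ were almost invariant unit vectors, any weak limit point of the push-forwards of $|f_n|^2dx$ would be an invariant probability measure. So $X$ has a spectral gap.

For an orbit that is not a point, we obtain such a map by projecting onto the invariant complement of the fixed vectors. If $0<\dim X<\dim G$, let $n=\dim\mathfrak h$. The line $\Lambda^n\mathfrak h\subseteq\Lambda^n\mathfrak g$ is stable under $H$. It is not stable under $G$, because $\mathfrak g$ is simple. Projecting it in the same way gives the required map.

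Finally, under property (T), almost invariant vectors yield a nonzero constant function in $L^2(X)$. This forces $X$ to have finite volume. ∎

### C.3 Proof of Corollary 4.4

The image of $G$ in $\mathrm{GL}(d,\mathbb R)$ is the identity component of a real algebraic group. Its orbits are therefore locally closed, and the orbit space is countably separated (Zimmer, 1984, §§2.1 and 3.1). Lebesgue measure is invariant. Its ergodic decomposition thus has the form $\int\mu_y\,dm(y)$, with $\mu_y$ an invariant measure on an orbit $X_y$. Almost every orbit is not a point, so Theorem 4.3 provides spaces $\mathcal K_y,\mathcal K_y'$ and maps $\Phi_y$. The test vectors do not depend on $y$.

For $f\in L^2(\mathbb R^d)=\int^\oplus L^2(X_y)\,dm(y)$, consider the fields $y\mapsto\Phi_y(f|_{X_y}\otimes B)$. By (13), their scalar products are measurable. By Lemmas A.1(3) and B.1, countably many of them are total in almost every fiber. They define the direct integral $\int^\oplus\mathcal K'_y\,dm(y)$, whose dual is $\mathcal K(\mathbb R^d)=\int^\oplus\mathcal K_y\,dm(y)$.

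The argument with (F4) also shows that $L^2(\mathbb R^d)$ has no almost invariant vectors. So (14) holds for $X=\mathbb R^d$, and every $\psi_{B,B'}$ is $\mathbb R^d$-integrable. By Fubini's theorem, $\Phi=\int^\oplus\Phi_y$ satisfies (13). Its range is stable under bounded measurable functions of $y$ and is total in the fibers, so it is dense.

Thus Lemma B.1 holds for $\mathbb R^d$. The proofs of Lemma B.2 and of part 2 of Theorem 4.1 make no further use of transitivity. ∎

## D The Lorentz Group

### D.1 The Clebsch-Gordan Coefficients

For continuous vectors $a,v,w$ in three principal series, let $F(g)$ be the integrand in (6). The group $G$ acts simply transitively on the triples of distinct points of $\mathbb P^1(\mathbb C)$, and these triples form an open set of full measure. The products $\bar aa'$, $\bar vv'$ and $w\bar w'$ are densities on $\mathbb P^1(\mathbb C)$. Pulling their product back to $G$ and using the uniqueness of Haar measure, we obtain $\kappa>0$ with
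$$\langle a\otimes v\otimes\bar w,\ a'\otimes v'\otimes\bar w'\rangle=\kappa\int_G\overline F F'\,dg .$$
The diagonal action of $G$ corresponds to left translation of $F$.

Let $F_0>0$ be the function obtained from three spherical unit vectors of $\rho_{0,0}$. By Tonelli's theorem and (F2),
$$\kappa\Big(\int_G F_0\Big)^2=\int_G\Xi^3<\infty .$$
Moreover $|F|\le\|a\|_\infty\|v\|_\infty\|w\|_\infty F_0$, with suprema taken over $S^3$ and the measure on $S^3$ normalized. By Fubini's theorem, the form (3) equals $\kappa\,\overline{\int F}\int F'$.

It remains to see that $\int F$ is not always zero. Take $a,v,w$ to be bump functions near the three lines $\mathbb C\xi_i$, with nearly constant phase along local sections through the $\xi_i$. Then $F$ is supported near $e$ and has nearly constant phase, so $\int F\neq0$. The $G_c$-finite vectors are uniformly dense among the continuous ones, so $\int F\neq0$ for some of them as well. Continuous $a$ are dense in $V_j$. Hence $\dim\mathcal C_j=1$, and (6) holds. ∎

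### D.2 Proof of Proposition 6.1

The radial part of Haar measure is a multiple of $\sinh^2r\,dr$, and $\Xi(r)=r/\sinh r$. On all three orbits $\lambda$ is tempered, so (14) holds with $N=1$.

Let $\sigma<\frac12$. Then $\varphi_\sigma^2\,\Xi$ is integrable, so $\varphi_\sigma^2$ and its translates are $X$-integrable. Let $v_0$ be the spherical unit vector of $\rho^\sigma$. Its translates by a countable dense subset of $G$ form the required total set.

Now let $\sigma>\frac12$, and let $X$ be the mass shell. Let $K(gH)$ be the orthogonal projection onto $\mathbb C\rho^\sigma(g)v_0$. This kernel has Hilbert-Schmidt values, so it lies in $\mathcal K$. Suppose that its matrix elements lie in $L^2(X)$ for all $v,w$ in dense subspaces. Then the closed intertwiner
$$B\longmapsto\langle\Pi(\cdot)(v_0\otimes\bar v_0),B\rangle\in L^2(G)$$
is densely defined. Its null space is the orthogonal complement of the subrepresentation generated by $v_0\otimes\bar v_0$. By polar decomposition, this subrepresentation embeds in $L^2(G)$. Now (F1) gives $\varphi_\sigma^2\le\Xi$. This is false for large $r$, because $2(1-\sigma)<1$. ∎
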